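# On Scale Curves of Sums of Independent Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum volume scale curve $V_X(p)$ of a random vector $X$ in $\mathbb R^d$ is the least volume of a convex set carrying probability $p$. We bound from below the scale curve of a sum $S$ of arbitrary independent vectors in terms of the curves of the summands, with constants free of the dimension. Truncate $V^{2/d}$ at a level $\lambda^2$, integrate over $p$, add over the summands, and call the result $B^2$. Then $V_S(p)\ge p\,(cB)^d$ for all $p\ge C\lambda/B$. This is an affine invariant form of the Kolmogorov–Rogozin inequality, and both the bound and the range of $p$ are optimal apart from the absolute constants $c$ and $C$. If $\varepsilon\le p\le 1-\varepsilon$ and $B/\lambda$ exceeds a threshold depending on $\varepsilon$ alone, then $V_S(p)^{2/d}$ is at least $1-\varepsilon$ times the corresponding Gaussian value, which is sharp. No densities, moments or symmetry are assumed.

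*2020 Mathematics Subject Classification.* Primary 60E15; Secondary 62H05, 60G50, 52A23.

*Key words and phrases.* Scale curve, Dispersion, Concentration function, Entropy power, Log-concave approximation.

## 1. Introduction and Preliminaries

The *dispersion* of a distribution on $\mathbb R^d$ can be described without moments by recording how much volume is needed to capture each probability weight $p$. This is the idea of the *scale curve* of Liu, Parelius and Singh [15]. Wang and Serfling [22] study it as a substitute for the covariance matrix in any dimension, in a depth-based version and in a minimum volume version. Its sampling theory is carried further by Wang [21].

Much of the usefulness of covariance matrices comes from their behavior under *addition of independent vectors*. The matrices add, so the generalized variance $(\det\Sigma)^{1/d}$ is superadditive, and a sum of $n$ comparable terms has scale at least $n^{1/2}$ times that of one term. Do scale curves obey such a law? If so, must the number of terms grow with the dimension before the law takes effect? We show that the minimum volume scale curve obeys the law for all distributions, and that the dimension plays no part in the number of terms required.

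Section 2 establishes a lower bound for the mean size of a sum, measured by any convex body. Section 3 converts this into our two main results, a general inequality (Theorem 3.1) and an asymptotically sharp one (Theorem 3.2). Section 4 treats optimality and other versions of the scale curve. In the rest of this section we formulate the results and relate them to earlier work.

**Formulation of the results.** Write $|K|$ for volume. For a random vector $X$ in $\mathbb R^d$ put
$$V_X(p)=\inf\{|K|:\ K\text{ compact and convex},\ P(X\in K)\ge p\},\qquad 0<p<1,$$
and $V_X(p)=0$ for $p\le0$. We also write $V_F$ if $X$ has law $F$. This is a generalized quantile function in the sense of Einmahl and Mason [7]. It lies below every scale curve built from convex central regions. Hence lower bounds for it apply also to the halfspace depth curve and to the minimum volume ellipsoid curve of [22].

Throughout, $X_1,\dots,X_n$ are independent and $S=X_1+\dots+X_n$. For $\lambda>0$ define
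$$B^2=\sum_{i=1}^n\int_0^1\min\{V_{X_i}(u)^{2/d},\lambda^2\}\,du.\tag{1.1}$$
Thus $B^2/\lambda^2$ is an effective number of summands. The letters $c$ and $C$ denote positive *absolute* constants, which may change from line to line. Theorem 3.1 states that
$$V_S(p)\ge p\,(cB)^d\qquad\text{if }\ C\lambda/B\le p<1.\tag{1.2}$$
A consequence, valid for every $n$, $d$ and $0<p<1$, is
$$V_S(p)^{2/d}\ge c\,p^2(1-p)\sum_{i=1}^nV_{X_i}(p)^{2/d}.\tag{1.3}$$
Let $\chi_d^2(p)$ be the $p$th chi-square quantile with $d$ degrees of freedom. Theorem 3.2 states that
$$V_S(p)^{2/d}\ge(1-\varepsilon)\,\frac{\chi_d^2(p)}{d}\,B^2\qquad\text{if }\ \varepsilon\le p\le1-\varepsilon\ \text{ and }\ B\ge M(\varepsilon)\lambda,\tag{1.4}$$
where $M(\varepsilon)$ depends neither on $d$ nor on the distributions.

**Earlier work, and issues.** For $d=1$, $V_X$ is the inverse of Lévy's concentration function, and (1.2) is a form of the inequality of Kolmogorov [13] and Rogozin [18], as developed by Esseen [8]. Existing multivariate versions use sets of a prescribed shape. Esseen's constants depend on $d$. Kanter [10] obtains a dimension-free bound, using one and the same symmetric convex set for the sum and the summands. For a recent treatment of Euclidean balls, see Melbourne, Tkocz and Wyczesany [17].

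The exponent $2/d$ is familiar from the Shannon–Stam entropy power inequality, from the inequality of Szarek and Voiculescu [19] for restricted Minkowski sums, and from the inequality of Bobkov and Chistyakov [3] for maxima of densities. See [16] for a survey. These results concern distributions with densities and give no information about discrete ones, such as empirical distributions. We know of no earlier dimension-free inequality of the type (1.2), (1.3) or (1.4) for general distributions.

One example shows the difficulties. Let each $X_i$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, with $n\le d^{1/2}$. Then $S\in[-1,1]^d$ with probability at least $1/2$, whereas no translate of $[-\frac13,\frac13]^d$ contains two atoms of $X_i$. So there is no dimension-free square root law for cubes, and a proof must let the *shape* of the region change between the sum and its terms. Further, $S$ lies in a cross-polytope of volume at most $(2en/d)^d$, while $(\det\operatorname{Cov}S)^{1/2}=(n/d)^{d/2}$. So normal approximation is not available either.

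**Notation and standard facts.** A *body* is a compact convex set with nonempty interior, and *symmetric* means symmetric about $0$. For a body $A$ with $0$ in its interior, $A^\circ$ is its polar and
$$\|x\|_A=\inf\{s>0:x\in sA\}=\sup_{t\in A^\circ}t\cdot x.$$
The Euclidean unit ball is $\mathbb B$, with volume $\omega_d$. The following facts may be found in [2].

* **(G1)** (Rogers–Shephard) $|K-K|\le4^d|K|$ for every body $K$.
* **(G2)** (Santaló, Bourgain–Milman) $|A||A^\circ|\le C^d|D||D^\circ|$ for symmetric bodies $A$ and $D$.
* **(G3)** (Milman) A symmetric body can be covered by $C^d$ translates of some ellipsoid of the same volume.
* **(G4)** (John) A symmetric body has a linear image lying between $\mathbb B$ and $d^{1/2}\mathbb B$.

We also use a direct consequence of the Berry–Esseen theorem.

* **(BE)** If a sum of independent real variables, each bounded by $b$ in absolute value, falls in an interval of length $2b$ with probability at least $q$, then its standard deviation is at most $Cb/q$.

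Finally, conditioning on $Y$ shows that
$$V_{X+Y}\ge V_X\qquad\text{for independent }X\text{ and }Y.\tag{1.5}$$

## 2. A lower bound in the mean

In Section 2.1 we obtain an entropy power inequality that needs no densities. In Section 2.2 we connect it with scale curves, by splitting a distribution into pieces that correspond to the levels of its curve.

### 2.1. An entropy based on convex functions

Let $\Psi$ be the set of Lipschitz convex functions $\psi:\mathbb R^d\to\mathbb R$ with $\int e^{-\psi}\le1$. It is convex by Hölder's inequality. For $\psi\in\Psi$, the set $\{\psi\le t\}$ is compact and convex, with volume at most $e^t$. For integrable $X$ with law $F$ define
$$H(X)=H(F)=\inf_{\psi\in\Psi}E\psi(X)\in[-\infty,\infty).$$
Then $H(aX+b)=H(X)+d\log a$ for $a>0$. Put $\kappa_d=d/(e\,(d!)^{1/d})$, so that $\kappa_d\ge1/e$ and $\kappa_d\to1$.

**Lemma 2.1.** *Let $X$ and the $X_i$ be integrable.*

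(a) *For every body $A$ with $0$ in its interior, $\kappa_d\,e^{H(X)/d}\le|A|^{1/d}E\|X\|_A$.*

(b) *$e^{2H(S)/d}\ge\sum_ie^{2H(X_i)/d}$.*

*Proof.* For (a), take $\psi(x)=\|x\|_A/s+\log(d!\,s^d|A|)$ and optimize over $s>0$. Using thin bodies $A$, we see in particular that $H(X)=-\infty$ if $X$ is carried by a hyperplane.

Suppose $X$ is not carried by a hyperplane. By Dümbgen, Samworth and Schuhmacher [6, Theorem 2.2], the functional $E\psi(X)+\int e^{-\psi}$ has a finite minimum over lower semicontinuous convex functions $\psi:\mathbb R^d\to(-\infty,\infty]$ tending to infinity at infinity. It is attained at some $\psi_0$ for which $e^{-\psi_0}$ is a probability density.

Let $X^*$ have this density. As in [6, Remark 2.3], differentiation at $t=0$ along $\psi_0+t\phi$, $t\ge0$, and along $(1+t)\psi_0$ gives
$$E\phi(X^*)\le E\phi(X)\ \text{ for Lipschitz convex }\phi,\qquad E\psi_0(X)=h(X^*),\tag{2.1}$$
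where $h$ is differential entropy. The functions $\psi_k(x)=\inf_y\{\psi_0(y)+k\|x-y\|_2\}$ are Lipschitz and convex and increase to $\psi_0$, and $\int e^{-\psi_k}\to1$. Hence $H(X)\le h(X^*)$.

Take independent $X_i^*$ in this way, with $X_i^*=EX_i$ if $X_i$ is carried by a hyperplane. If all the $X_i$ are of the latter kind, (b) is trivial. Otherwise $S^*=\sum X_i^*$ has a log-concave density. Applying (2.1) to one summand at a time, and then Gibbs' inequality, we get
$$E\psi(S)\ge E\psi(S^*)\ge h(S^*),\qquad\psi\in\Psi.$$
The Shannon–Stam inequality $e^{2h(S^*)/d}\ge\sum e^{2h(X_i^*)/d}$, with the sum taken over the nondegenerate terms, now gives (b). □

We shall twice use the following case of Fan's minimax theorem [9]. Let $\nu$ be a finite measure, let $\mathcal R\subset L^\infty(\nu)$ be a nonempty weak\* closed convex set of functions $0\le\rho\le1$, and let $\psi\mapsto\bar\psi$ be an affine map from $\Psi$ to $L^1(\nu)$. Then
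$$\max_{\rho\in\mathcal R}\ \inf_{\psi\in\Psi}\int\bar\psi\rho\,d\nu=\inf_{\psi\in\Psi}\ \max_{\rho\in\mathcal R}\int\bar\psi\rho\,d\nu.\tag{2.2}$$

### 2.2. Decomposition along the scale curve

Kolmogorov's method [13] represents a univariate law as a mixture of two-point laws on paired quantiles. The next lemma is our multivariate replacement for this device.

**Lemma 2.2.** *Let $F$ have a finite mean and let $m\ge1$ be an integer. Then $F=m^{-1}\sum_{j=0}^{m-1}F_j$, where the $F_j$ are probability measures with*
$$e^{H(F_j)}\ge V_F(j/m).$$

*Proof.* We construct $F_{m-1},\dots,F_0$ in this order. At step $j$, the part of $F$ not yet used is a measure $\nu\le F$ of mass $(j+1)/m$. Let
$$\mathcal R=\Big\{0\le\rho\le1:\ \int\rho\,d\nu=1/m\Big\}.$$
We take $F_j=m\rho\nu$ for a suitable $\rho\in\mathcal R$. If $V_F(j/m)=0$, any choice will do.

Otherwise let $t<\log V_F(j/m)$ and $\psi\in\Psi$. The convex set $\{\psi\le t\}$ has volume less than $V_F(j/m)$, so its $F$-probability is less than $j/m$. Hence $\nu(\psi>t)>1/m$, and some $\rho\in\mathcal R$ satisfies $m\int\psi\rho\,d\nu\ge t$. By (2.2), a single $\rho\in\mathcal R$ satisfies $m\int\psi\rho\,d\nu\ge\log V_F(j/m)$ for all $\psi\in\Psi$. □

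**Theorem 2.1** (Mean inequality). *Let the $X_i$ be integrable, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. For every $x\in\mathbb R^d$ and every body $A$ with $0$ in its interior,*
$$|A|^{1/d}E\|x+S\|_A\ \ge\ \kappa_d\,E\Big(\sum_iV_{X_i}(U_i)^{2/d}\Big)^{1/2}\ \ge\ \kappa_d\,(B-\lambda).$$

*Proof.* Decompose each law by Lemma 2.2, and draw $X_i$ from the piece with index $J_i=\lfloor mU_i\rfloor$. Lemma 2.1, applied conditionally, gives
$$|A|^{1/d}E\big(\|x+S\|_A\mid J_1,\dots,J_n\big)\ge\kappa_d\Big(\sum_iV_{X_i}(J_i/m)^{2/d}\Big)^{1/2}.$$
Take expectations and let $m\to\infty$. Since $V_{X_i}$ is monotone, $V_{X_i}(J_i/m)\to V_{X_i}(U_i)$ almost surely, and Fatou's lemma gives the first inequality.

If $W$ is a sum of independent variables with values in $[0,b^2]$, then $\operatorname{Var}W\le b^2EW$. Since $|W^{1/2}-(EW)^{1/2}|\le|W-EW|/(EW)^{1/2}$ when $EW>0$, we have
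$$E\,W^{1/2}\ge(EW)^{1/2}-b.\tag{2.3}$$
The second inequality follows on taking $W=\sum\min\{V_{X_i}(U_i)^{2/d},\lambda^2\}$. □

We also record the elementary relation with covariance matrices.

**Lemma 2.3.** *If the $X_i$ have second moments, then $d\,\omega_d^{2/d}(\det\operatorname{Cov}S)^{1/d}\ge B^2$. Here $d\,\omega_d^{2/d}\le2\pi e$.*

*Proof.* Let $L$ be positive definite with determinant $1$. Considering ellipsoids centered at $EX_i$ shows that the $u$th quantile of $\omega_d^{2/d}(X_i-EX_i)\cdot L(X_i-EX_i)$ is at least $V_{X_i}(u)^{2/d}$. Integrating and summing gives $\omega_d^{2/d}\operatorname{tr}(L\operatorname{Cov}S)\ge B^2$. Now take the infimum over $L$. The last assertion follows from $\Gamma(d/2+1)\ge(d/2e)^{d/2}$. □

## 3. The scale curve of a sum

Theorem 2.1 requires a body that contains the sum in the mean, whereas the scale curve supplies one that contains it only with probability $p$. Sections 3.1 and 3.2 bridge this gap by discarding a controlled number of large terms and enlarging the body. The main results follow in Sections 3.3 and 3.4.

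### 3.1. Symmetrization and truncation

Fix a body $K$ with $P(S\in K)\ge p>0$, and put $D=K-K$. Let $\tilde X_i=X_i-X_i'$, where the $X_i'$ are independent copies. Let $\delta_i$ be further independent variables, equal to $0$ or $1$ with probability $1/2$. For a bounded symmetric Borel set $\Omega$ define
$$S_\Omega=\sum_i\delta_i\tilde X_i\mathbf 1\{\tilde X_i\in\Omega\},\qquad\Sigma_\Omega=\operatorname{Cov}S_\Omega,\qquad N(\Omega)=\sum_iP(\tilde X_i\notin\Omega).$$
Let $B_\Omega$ be defined by (1.1) for the summands of $S_\Omega$.

**Lemma 3.1.** *We have* (a) *$N(D)\le p^{-2}$,* (b) *$P(S_\Omega\in D)\ge p^2$, and* (c) *$B_\Omega^2\ge\frac12\big(B^2-\lambda^2N(\Omega)\big)$.*

*Proof.* With independent random signs $\epsilon_i$, the vector
$$S_1=\tfrac12\sum(X_i+X_i')+\tfrac12\sum\epsilon_i\tilde X_i$$
has the law of $S$.

(a) Kleitman's theorem [12], in its form for normed spaces [4, §4], states the following. Given $k$ vectors of norm greater than $1$, at most $\binom{k}{\lfloor k/2\rfloor}$ of their $2^k$ subset sums lie in a set of diameter at most $1$.

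Use the norm $\|\cdot\|_D$, in which $K$ has diameter $1$, and let $k$ be the number of $i$ with $\tilde X_i\notin D$. Condition on everything except the signs of these terms. Since $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$, we obtain
$$p^2\le E\frac1{k+1}=\int_0^1Es^k\,ds\le\int_0^1e^{-(1-s)N(D)}ds\le\frac1{N(D)}.$$

(b) Form $S_2$ from $S_1$ by drawing new signs for the terms with $\tilde X_i\in\Omega$. The two vectors are conditionally independent and identically distributed, so $P(S_1\in K,\ S_2\in K)\ge p^2$. Their difference has the law of $S_\Omega$.

(c) Let $Y_i$ be the $i$th summand of $S_\Omega$ and let $\pi_i=P(\tilde X_i\notin\Omega)$. For every Borel set $L$,
$$P(Y_i\notin L)\ge\tfrac12\big(P(\tilde X_i\notin L)-\pi_i\big).$$
With (1.5) this gives $V_{Y_i}(u)\ge V_{X_i}(2u-1-\pi_i)$. Integrate and sum. □

### 3.2. Enlarging the central region

Two things can make the mean of $\|S_D\|_D$ large. The body may be thin in some directions, or individual summands may be large relative to it. The next two lemmas deal with these in turn. In both, $D$ is an arbitrary symmetric body. The first adapts the link between small ball probabilities and covering numbers that is known for Gaussian measures (Kuelbs and Li [14]).

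**Lemma 3.2.** *Let $0<\eta\le1\le\ell$. Let $Y=\sum Y_i$, where the $Y_i$ are independent and symmetric with values in $\eta D$, and suppose $P(Y\in D)\ge e^{-\ell}$. Let $\sigma(t)$ be the standard deviation of $t\cdot Y$.*

(a) *We have $\sigma(t)\le Ce^\ell$ on $D^\circ$, and $E\|Y\|_D\le Ce^{2\ell}$.*

(b) *There is a symmetric body $A\supset D$ with*
$$|A|\le C^de^{C\ell^2}|D|,\qquad E\|Y\|_A\le C(1+\eta\ell),\qquad\sup_{t\in A^\circ}\sigma(t)\le C(1+\eta\ell)\,\ell^{-1/2}.$$

*Proof.* Put $T_s=\{t\in D^\circ:\sigma(t)\le s\}$ and $Z_s=\sup_{t\in T_s}t\cdot Y$. The lower tail inequality of Klein and Rio [11, Theorem 1.2] reads
$$P(Z_s\le EZ_s-x)\le\exp\Big(-\frac{x^2}{2s^2+4\eta EZ_s+2\eta x}\Big),\qquad x>0.$$
We know that $P(Z_s\le1)\ge e^{-\ell}$. If $EZ_s\ge2$, the choice $x=EZ_s-1$ gives $(EZ_s)^2\le8\ell s^2+24\eta\ell\,EZ_s$. In all cases, therefore,
$$EZ_s\le2+3s\ell^{1/2}+24\eta\ell.\tag{3.1}$$
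By (BE), $T_s=D^\circ$ for $s\ge Ce^\ell$. This proves (a).

For (b) we use Talagrand's minoration for Bernoulli processes [20, §6.4]. If $z_1,\dots,z_k\in\mathbb R^n$ have mutual Euclidean distances at least $r$ and coordinates bounded by $\eta$, then
$$E\max_j\sum_i\epsilon_iz_{ji}\ge c\min\{r(\log k)^{1/2},\ r^2/\eta\}.\tag{3.2}$$
Let $a\ge1$ be a large absolute constant, put $s_0=\ell^{-1/2}+a\eta\ell^{1/2}$, and let $s\ge s_0$. Suppose $T_{2s}$ contains $k=\lceil e^{a\ell}\rceil$ points $t_j$ with $\sigma(t_j-t_l)\ge s$ for $j\ne l$.

Each sum $\sum_i((t_j-t_l)\cdot Y_i)^2$ has mean at least $s^2$ and independent terms in $[0,4\eta^2]$. By Chernoff's bound it falls below $s^2/2$ with probability at most $\exp(-s^2/32\eta^2)\le\exp(-a^2\ell/32)$. For large $a$, with probability at least $1/2$ this happens for no pair. Since the $Y_i$ are symmetric, we may insert random signs and apply (3.2) conditionally. This gives
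$$EZ_{2s}\ge c\,a^{1/2}s\,\ell^{1/2},$$
with $c$ independent of $a$. But (3.1) gives $EZ_{2s}\le32s\ell^{1/2}$. Fix $a$ so large that these bounds are incompatible.

It follows that $T_{2s}$ is covered by $e^{a\ell}$ translates of $\{\sigma\le s\}$. By the Brunn–Minkowski inequality and symmetry, each translate meets $D^\circ$ in volume at most $|T_s|$. Thus $|T_{2s}|\le e^{a\ell}|T_s|$ for $s\ge s_0$. At most $C\ell$ doublings lead from $T_{s_0}$ to $D^\circ$, so $|D^\circ|\le e^{C\ell^2}|T_{s_0}|$. Take $A=T_{s_0}^\circ$ and apply (G2) and (3.1). □

The second lemma says that a body containing a sum has an enlargement in which all but a few of the summands are small. It is essential that the cost in volume does not depend on how small they are required to be.

**Lemma 3.3.** *Let $Y_1,\dots,Y_n$ be independent and symmetric with values in $D$, and let $E\|\sum Y_i\|_D\le R$, where $R\ge1$. For each $0<\eta\le1$ there is a symmetric body $A\supset D$ with*
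$$|A|\le C^d|D|,\qquad\sum_iP(Y_i\notin\eta A)\le C(R/\eta)^4.$$

*Proof.* Let $m=\lceil(6R/\eta)^2\rceil$. If $n\le m^2$, take $A=D$. Assume $n>m^2$. Let $\nu$ be the sum of the laws of the $Y_i$, and let $\mathcal R$ consist of the even functions $0\le\rho\le1$ with $\int\rho\,d\nu=m^2$.

*Step 1.* Fix $\rho\in\mathcal R$, and let $Z_1,Z_2,\dots$ be independent with law $\rho\nu/m^2$. We claim that
$$E\|Z_1+\dots+Z_m\|_D\le3R.\tag{3.3}$$
Let $k$ be an independent Poisson variable with mean $m$, and put $q_i=E\rho(Y_i)$. Then $Z_1+\dots+Z_k$ is distributed as a sum containing, independently for each $i$, a Poisson$(q_i/m)$ number of draws from the law of $Y_i$ reweighted by $\rho/q_i$.

Keeping only the first draw for each $i$ amounts to retaining $Y_i$ with probability $\rho(Y_i)(1-e^{-q_i/m})/q_i\le1$. This probability is even in $Y_i$, so by Jensen's inequality the retained sum has mean norm at most $R$. The expected number of other draws is at most $\sum q_i^2/2m^2\le1/2$, and each has norm at most $1$. Hence $E\|Z_1+\dots+Z_k\|_D\le R+1/2$. Since $P(k\ge m)\ge1/2$ and $E\|Z_1+\dots+Z_j\|_D$ increases with $j$, (3.3) follows.

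*Step 2.* By (G3), choose coordinates so that $\mathcal M=d^{1/2}\mathbb B$ has the volume of $D$ and $C^d$ of its translates cover $D$. Then $c^d\le|D|\le|D+\mathcal M|\le C^d$. Let $G,G_1,\dots,G_m$ be independent standard normal vectors, and let $r=m^{1/2}/3R\ge2/\eta$. By (3.3), the vector
$$W=m^{-1/2}\sum_{j=1}^m(G_j+rZ_j)$$
satisfies $E\|W\|_{D+\mathcal M}\le2$. The two parts of Lemma 2.1 give
$$H(G_1+rZ_1)\le H(W)\le Cd.$$

This holds for every $\rho\in\mathcal R$. Apply (2.2) with $\bar\psi(y)=E\psi(G+ry)$. We obtain a number $b\le Cd$ and one $\psi\in\Psi$ such that $\int\bar\psi\rho\,d\nu\le m^2b$ for all $\rho\in\mathcal R$. Averaging $\psi$ with its reflection, we may assume that it is even. Consequently
$$\nu(\bar\psi>b)<m^2,\tag{3.4}$$
since otherwise some $\rho\in\mathcal R$ would be supported on $\{\bar\psi>b\}$.

*Step 3.* Since $n>m^2$, there are points $y$ with $\bar\psi(y)\le b$, and so $\psi(0)=\min\psi\le b$. The symmetric body $A_0=\{\psi\le b+1\}$ has volume at most $C^d$, and by convexity
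$$\|x\|_{A_0}\le1+\frac{\psi(x)-\psi(0)}{b+1-\psi(0)}.$$
Thus $\bar\psi(y)\le b$ implies $E\|G+ry\|_{A_0}\le2$. By the symmetry of $G$, this in turn implies both $\|y\|_{A_0}\le2/r\le\eta$ and $E\|G\|_{A_0}\le2$. In view of (3.4), the body $A=D+A_0$ satisfies the second assertion of the lemma.

To bound its volume, put $A_1=8A_0\cap4\mathcal M$. By Markov's inequality $P(G\in A_1)\ge1/2$, so $|A_1|\ge\frac12(2\pi)^{d/2}\ge1$. A maximal packing argument shows that $\mathcal M$ is covered by at most $|\mathcal M+A_1|/|A_1|\le C^d$ translates of $2A_1$. Hence $D$ is covered by $C^d$ translates of $16A_0$, and $|A|\le C^d|17A_0|$. This is at most $C^d|D|$ after increasing $C$. □

We now return to the setting of Section 3.1, with $D=K-K$.

**Lemma 3.4.** *For every $\ell\ge2+2\log(1/p)$ there are symmetric bodies $A\supset D$ and $\Omega\subset D\cap\ell^{-1}A$ such that*
$$|A|\le C^de^{C\ell^2}|K|,\qquad N(\Omega)\le p^{-2}+C\ell^8,$$
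$$E\|S_{2\Omega}\|_A\le C,\qquad\sup_{t\in A^\circ}\,t\cdot\Sigma_{2\Omega}\,t\le C/\ell.$$

*Proof.* By Lemma 3.1(b), Lemma 3.2 applies to $S_D$ with $\eta=1$. It gives $A_1\supset D$ with $E\|S_D\|_{A_1}\le C\ell$. Apply Lemma 3.3 to the same summands and the body $A_1$, with $\eta=1/\ell$, to obtain $A_2\supset A_1$. Put $\Omega=D\cap\ell^{-1}A_2$. Together with Lemma 3.1(a), this gives the bound on $N(\Omega)$.

The summands of $S_{2\Omega}$ lie in $(2/\ell)A_2$, and $P(S_{2\Omega}\in A_2)\ge e^{-\ell}$ by Lemma 3.1(b). A second application of Lemma 3.2, now with $\eta=2/\ell$, gives $A\supset A_2$ satisfying the last two bounds. The volume bound follows from those for the three enlargements and (G1). □

### 3.3. A general inequality

For very small $p$ we use instead the smoothing method of Esseen [8].

**Lemma 3.5.** *For every ellipsoid $\mathcal E$ centered at $0$,*
$$p\,(\det\Sigma_{\mathcal E})^{1/2}\le C^d\,|K+Cd\,\mathcal E|.$$

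*Proof.* We may take $\mathcal E=\mathbb B$. Let $Z=d^{1/2}(\zeta_1,\dots,\zeta_d)$ be independent of $S$, where the $\zeta_j$ are independent with density proportional to $x^{-4}\sin^4(x/4)$. The characteristic function of $Z$ vanishes outside $\mathbb B$, and $P(Z\in Cd\,\mathbb B)\ge1/2$. For $t\in\mathbb B$,
$$|Ee^{\mathrm it\cdot S}|\le\exp\Big(-\tfrac12\sum_iE\big(1-\cos(t\cdot\tilde X_i)\big)\Big)\le\exp(-t\cdot\Sigma_{\mathbb B}\,t/3).$$
By Fourier inversion, the density of $S+Z$ is at most $C^d(\det\Sigma_{\mathbb B})^{-1/2}$. It gives mass at least $p/2$ to $K+Cd\,\mathbb B$. □

**Theorem 3.1** (Affine Kolmogorov–Rogozin inequality). *There are absolute constants $c,C_1>0$ with the following property. For any $d\ge1$, any independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$, and any $\lambda>0$, with $B$ given by (1.1),*
$$V_S(p)\ge p\,(cB)^d\qquad\text{whenever }\ C_1\lambda/B\le p<1.$$

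*Proof.* It suffices to bound $|K|$ for a body $K$ with $P(S\in K)\ge p$. In each of two cases we find a set $\Omega$ with $N(\Omega)\le Cp^{-2}$. For sufficiently large $C_1$, Lemma 3.1(c) then gives
$$B_\Omega\ge B/2,\qquad B_{2\Omega}\ge B/2,\qquad\lambda\le B/4.\tag{3.5}$$

*Case 1: $p>d^{-4}$.* Use Lemma 3.4 with $\ell=2+2\log(1/p)$. Then $\ell^2\le Cd$ and $\ell^8\le Cp^{-2}$, so $|A|\le C^d|K|$ and (3.5) holds. Theorem 2.1, applied to $S_{2\Omega}$, yields
$$C|K|^{1/d}\ge|A|^{1/d}E\|S_{2\Omega}\|_A\ge\kappa_d(B_{2\Omega}-\lambda)\ge\frac{B}{4e}.$$

*Case 2: $p\le d^{-4}$.* The assertion is unchanged by an invertible linear map, if $\lambda$ is rescaled accordingly. By (G4) assume $\mathbb B\subset D\subset d^{1/2}\mathbb B$. After a rotation, $\Sigma_D$ is diagonal with entries $\mu_1\ge\dots\ge\mu_d$.

If $d\ge2$, project onto the first two coordinates and apply Lemma 3.5 in the plane, with $\mathcal E$ the disc of radius $d^{1/2}$. The truncated covariance matrix of the projected summands dominates $\operatorname{diag}(\mu_1,\mu_2)$, so
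$$\mu_2\le(\mu_1\mu_2)^{1/2}\le Cd/p.$$
Let $\Pi$ be the projection onto $e_1^\perp$, and put $\Omega=\{x\in D:\|\Pi x\|_2\le1/d\}$. By Lemma 3.1(a) and Markov's inequality,
$$N(\Omega)\le p^{-2}+2d^2\sum_{j\ge2}\mu_j\le p^{-2}+Cd^4/p\le Cp^{-2}.$$
This holds also for $d=1$, where $\Omega=D$. By (3.5) and Lemma 2.3, $(\det\Sigma_\Omega)^{1/2}\ge(cB)^d$.

Now $\Omega$ lies in the ellipsoid $\mathcal E=\{x:x_1^2/d+d^2\|\Pi x\|_2^2\le2\}$. The set $K+Cd\,\mathcal E$ is covered by $Cd^{3/2}$ translates of $CD$, arranged along $e_1$. By (G1) its volume is at most $C^d|K|$. Since $\Sigma_{\mathcal E}$ dominates $\Sigma_\Omega$, Lemma 3.5 gives $p\,(cB)^d\le C^d|K|$. □

To compare with the classical formulation, define the concentration function
$$Q_X(L)=\sup\{P(X\in K):K\text{ compact and convex},\ |K|\le L^d\}.$$

**Corollary 3.1.** (a) *For any $L\ge0$ and $0<\lambda_i\le\lambda$,*
$$Q_S(L)\le\frac{C\lambda}{B_0}+\Big(\frac{CL}{B_0}\Big)^d,\qquad\text{where }\ B_0^2=\sum_i\lambda_i^2\big(1-Q_{X_i}(\lambda_i)\big).$$
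*In particular, $Q_S(L)\le CL/B_0$ if $L\ge\max\lambda_i$.*

(b) *Inequality (1.3) holds for all $0<p<1$.*

*Proof.* For $u>Q_{X_i}(\lambda_i)$ we have $V_{X_i}(u)\ge\lambda_i^d$. Hence $B\ge B_0$, and (a) follows from Theorem 3.1.

For (b), take $\lambda=\max_iV_{X_i}(p)^{1/d}$, which we may assume positive. Then $B^2\ge(1-p)\sum V_{X_i}(p)^{2/d}$. If $p\ge C_1\lambda/B$, Theorem 3.1 gives $V_S(p)^{1/d}\ge cpB$. Otherwise (1.5) gives $V_S(p)^{1/d}\ge\lambda>pB/C_1$. □

### 3.4. The sharp constant

Passing to $K-K$ and $\tilde X_i$ loses constant factors. To recover them we return to the original summands by conditioning.

**Lemma 3.6.** *In the setting of Section 3.1, let $\Omega$ be a symmetric body and $0<\beta<p$. There are independent vectors $Y_i$ with values in $\Omega$, and a point $x$, such that $Y=\sum Y_i$ satisfies*
$$P(x+Y\in K)\ge p-\beta,\qquad\operatorname{Cov}Y\preceq4\Sigma_{2\Omega},\qquad B_Y^2\ge B^2-3\lambda^2N(\Omega)/\beta.$$
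*Here $B_Y$ is defined by (1.1) for the $Y_i$.*

*Proof.* Put $\pi_i=P(\tilde X_i\notin\Omega)$, and choose $a_i$ with $P(X_i-a_i\notin\Omega)\le\pi_i$. Let $I$ be the set of $i$ for which $\pi_i>1/2$ or $X_i-a_i\notin\Omega$. Its expected size is at most $2N(\Omega)$. Hence for some value of $(I,(X_i)_{i\in I})$ with $\#I\le2N(\Omega)/\beta$, the conditional probability of $S\in K$ is at least $p-\beta$.

Fix this value. For $i\notin I$, let $Y_i$ have the law of $X_i-a_i$ conditioned to lie in $\Omega$, and absorb the remaining terms into $x$. Then
$$\operatorname{Var}(t\cdot Y_i)\le2E\big[(t\cdot\tilde X_i)^2\mathbf 1\{\tilde X_i\in2\Omega\}\big],\qquad V_{Y_i}(u)\ge V_{X_i}(u-\pi_i).$$
The first inequality gives the covariance bound. The second gives $B_Y^2\ge B^2-\lambda^2(\#I+N(\Omega))$. □

The next estimate is of Rogers–Shephard type; a closely related one is in [1]. We include its short proof.

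**Lemma 3.7.** *For every body $K$ and $0<\theta<1$,*
$$|K+\theta^2(K-K)|\le(1-\theta)^{-2d}|K|.$$

*Proof.* The function $g(x)=|K\cap(x+\theta K)|$ has integral $\theta^d|K|^2$ and equals $\theta^d|K|$ on $(1-\theta)K$. By the Brunn–Minkowski inequality, $g^{1/d}$ is concave on $K-\theta K$. Hence $g\ge(1-\theta)^d\theta^d|K|$ on
$$(1-\theta)^2K+\theta(K-\theta K)=(1-\theta)K+\theta^2(K-K).$$
This set therefore has volume at most $(1-\theta)^{-d}|K|$. It contains $(1-\theta)\big(K+\theta^2(K-K)\big)$. □

**Theorem 3.2** (Gaussian lower bound, uniformly in the dimension). *For each $0<\varepsilon<1/2$ there is $M(\varepsilon)<\infty$ with the following property. For any $d\ge1$, any independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$, and any $\lambda>0$ with $B\ge M(\varepsilon)\lambda$,*
$$V_S(p)^{2/d}\ge(1-\varepsilon)\,\frac{\chi_d^2(p)}d\,B^2,\qquad\varepsilon\le p\le1-\varepsilon.$$

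*Proof.* Suppose not. After rescaling, there is a sequence of counterexamples with $B=1$ and $\lambda\to0$. We suppress its index. For each there are $p\in[\varepsilon,1-\varepsilon]$ and a body $K$ with
$$P(S\in K)\ge p,\qquad|K|^{2/d}=(1-\varepsilon)\chi_d^2(p)/d.\tag{3.6}$$
Passing to a subsequence, we may assume that $p$ converges and that either $d$ is fixed or $d\to\infty$.

*Case 1: $d$ is fixed.* By (G4), after a volume-preserving linear map, $D$ lies between two balls of fixed positive radii. Lemmas 3.1(b) and 3.2(a) give $\operatorname{tr}\Sigma_D=O(1)$. With Lemma 3.1(a), this gives $N(\eta\mathbb B)=O(\eta^{-2})$ for $\eta\le1$.

Apply Lemma 3.6 with $\Omega=\lambda^{1/2}\mathbb B$ and $\beta=\lambda^{1/2}$. The resulting summands tend uniformly to zero, $B_Y\ge1-o(1)$, and $P(x+Y\in K)\ge p-o(1)$. By (BE), $\Sigma=\operatorname{Cov}Y$ stays bounded. By Lemma 2.3,
$$\omega_d^{2/d}(\det\Sigma)^{1/d}\ge(1-o(1))/d.$$
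Along a subsequence, $Y-EY$ therefore converges in law to a nondegenerate normal vector. Since the limit has a density, the convergence is uniform over convex sets. The scale curve of a normal law with covariance $\Sigma$ is $\omega_d(\det\Sigma)^{1/2}\chi_d^2(p)^{d/2}$. Hence $|K|^{2/d}\ge(1-o(1))\chi_d^2(p)/d$, contrary to (3.6).

*Case 2: $d\to\infty$.* Now $|K|^{2/d}\to1-\varepsilon$. Fix $0<\theta<1$. We shall choose constants $r\ge1$, $\tau\in(0,1)$ and $\ell\ge2+2\log(1/\varepsilon)$, in this order, depending only on $\varepsilon$ and $\theta$.

Take $A$ and $\Omega$ from Lemma 3.4. Eventually $d\ge\ell^2$, so that $|A|\le C^d|K|$. Apply Lemma 3.6 with this $\Omega$ and $\beta=\varepsilon/2$. Then
$$B_Y\ge1-o(1),\qquad P(x+Y\in K)\ge\varepsilon/2.$$
Translating $K$ and $x$ together, assume $0\in K$.

Let $\tilde Y_i=Y_i-Y_i'$ be the symmetrized summands. They lie in $2D$, and $P(\sum\tilde Y_i\in D)\ge\varepsilon^2/4$. Let $\Gamma$ be the convex hull of $\Omega$ and $(\operatorname{Cov}Y)^{1/2}\mathbb B$. Lemma 3.2(a), applied with the body $2D$, gives a number $R\ge1$ *depending only on $\varepsilon$* such that
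$$E\Big\|\sum\tilde Y_i\Big\|_D\le R,\qquad\Gamma\subset RD.\tag{3.7}$$
Lemmas 3.4 and 3.6 also give
$$\Gamma\subset C\ell^{-1/2}A.\tag{3.8}$$
Define
$$K_1=K+\theta^2D,\qquad K_2=K_1+r\Gamma,\qquad Z=\|x+Y\|_{K_2}.$$
We show that $EZ$ exceeds $1$ by little, and that $|K_2|^{1/d}$ exceeds $|K|^{1/d}$ by little.

For $t\in K_2^\circ$, the inclusions $r\Gamma\subset K_2$ and $\theta^2D\subset K_2$ imply
$$|t\cdot\tilde Y_i|\le2/r,\qquad\sum_iE(t\cdot\tilde Y_i)^2\le2/r^2,\qquad|t\cdot y|\le\theta^{-2}\|y\|_D.$$
The Efron–Stein inequality, applied with a functional $t$ attaining $Z$, gives $\operatorname{Var}Z\le E\sup_{t\in K_2^\circ}\sum_i(t\cdot\tilde Y_i)^2$. For independent symmetric processes $\xi_i(t)$ bounded by $b$, the symmetrization and contraction inequalities [5, Chapter 11] give
$$E\sup_t\sum_i\xi_i(t)^2\le\sup_t\sum_iE\xi_i(t)^2+Cb\,E\sup_t\Big|\sum_i\xi_i(t)\Big|.$$
By (3.7), therefore,
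$$\operatorname{Var}Z\le\frac2{r^2}+\frac{CR}{r\theta^2}.$$
Since $P(Z\le1)\ge\varepsilon/2$, Chebyshev's inequality yields $EZ\le1+(2\operatorname{Var}Z/\varepsilon)^{1/2}$. Choose $r$ so that
$$EZ\le1+\theta.\tag{3.9}$$

Next expand in mixed volumes,
$$|K_1+s\,r\Gamma|=\sum_{k=0}^d\binom dkW_k\,s^k,\qquad s\ge0.$$
By (3.7), $r\Gamma\subset\alpha K_1$ with $\alpha=rR/\theta^2\ge1$. Monotonicity of mixed volumes gives $0\le W_k\le\alpha^k|K_1|$.

Also $K_1\subset2D\subset2A$. Taking $s=\ell^{1/2}/(Cr)$, with $C$ from (3.8), we have $K_1+s\,r\Gamma\subset3A$. The volume of this set is thus at most $C_2^d|K_1|$, with $C_2$ absolute. If $s\ge1$, splitting the expansion of $|K_2|$ at $k=\tau d$ gives
$$|K_2|\le\Big[(e\alpha/\tau)^{\tau d}+s^{-\tau d}C_2^d\Big]\,|K_1|.$$
Choose $\tau$ so that $(e\alpha/\tau)^\tau\le1+\theta$. Then choose $\ell$ so large that $s\ge1$ and $s^\tau\ge C_2$. By Lemma 3.7,
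$$|K_2|\le2(1+\theta)^d(1-\theta)^{-2d}|K|.\tag{3.10}$$

Finally, Theorem 2.1 gives
$$|K_2|^{1/d}EZ\ge\kappa_d(B_Y-\lambda)\ge1-o(1).$$
With (3.9) and (3.10), this yields $(1-\varepsilon)^{1/2}\ge(1-\theta)^2/(1+\theta)^2$, which is false for small $\theta$. □

For identically distributed summands with law $F$ and $V_F(q)>0$, the choice $\lambda=V_F(q)^{1/d}$ gives $B^2\ge n(1-q)\lambda^2$. Since the assertion below is trivial if $V_F(q)=0$, we obtain

**Corollary 3.2** (The sample mean). *Let $\bar X_n$ be the mean of a sample from any $F$ on any $\mathbb R^d$, and let $0<q<1$ and $0<\varepsilon<1/2$. If $n\ge M(\varepsilon)^2/(1-q)$, then*
$$V_{\bar X_n}(p)^{2/d}\ge\frac{1-\varepsilon}{n}\,\frac{\chi_d^2(p)}d\int_0^1V_F(\min\{u,q\})^{2/d}\,du,\qquad\varepsilon\le p\le1-\varepsilon.$$

In a location model, this bounds from below the volume of every confidence region $\bar X_n-K$ of level $p$ with $K$ a nonrandom convex set. The bound is expressed through the population scale curve, and the sample size it requires does not depend on $F$ or $d$.

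## 4. Complements

**Optimality.** Let the $X_i$ be standard normal. Then $\int_0^1V_{X_i}^{2/d}=d\,\omega_d^{2/d}$, and
$$V_S(p)^{2/d}=\frac{\chi_d^2(p)}d\sum_i\int_0^1V_{X_i}(u)^{2/d}du.$$
Taking first $\lambda$ and then $n$ large shows that the factor $\chi_d^2(p)/d$ in Theorem 3.2 cannot be increased, for any $d$ and $p$. With $\lambda=V_{X_1}(1/2)^{1/d}$, the same example has $V_S(p)\le2pV_S(1/2)\le p\,(CB)^d$ for $p\le1/2$. This matches Theorem 3.1.

For the range of $p$, let the $X_i$ be uniform on $\{-1,1\}^d$. A hyperplane contains at most half of these points, so $V_{X_i}(u)\ge2^d/d!$ for $u>1/2$. With $\lambda^d=2^d/d!$ we get $B^2\ge n\lambda^2/2$. But the first coordinate of $S$ has an atom of size at least $cn^{-1/2}$. Hence $V_S(p)=0$ for $p\le c\lambda/B$, in every dimension.

**The ellipsoidal scale curve.** Let $V^*_X$ be the modified curve of [22], in which the infimum is taken over ellipsoids only. *Theorem 3.1 and inequality (1.3) remain true with $V^*$ in place of $V$ on both sides.*

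Indeed, (1.5) and Lemmas 2.3 and 3.1 hold for $V^*$ with the same proofs. This settles Case 2 of Theorem 3.1. In Case 1, all the enlarged bodies can be taken to be ellipsoids. In Lemma 3.2, the set $T_{s_0}$ has the form $\{q_1\le1,\ q_2\le1\}$ for nonnegative quadratic forms $q_1,q_2$. We replace it by $\{q_1+q_2\le1\}$, at a cost of $2^{d/2}$ in volume.

For a centered ellipsoid $A$ and independent symmetric $Y_i$, the Khintchine–Kahane inequality and (2.3) give
$$E\Big\|\sum Y_i\Big\|_A\ge c\,E\Big(\sum\|Y_i\|_A^2\Big)^{1/2}\ge c\Big[\Big(\sum E\min\{\|Y_i\|_A^2,b^2\}\Big)^{1/2}-b\Big].$$
With $b=1$, this and Markov's inequality prove Lemma 3.3 with $A=D$. With $b=\lambda|A|^{-1/d}$, it replaces Theorem 2.1, because the $u$th quantile of $|A|\,\|Y_i\|_A^d$ is at least $V^*_{Y_i}(u)$.

**The halfspace depth scale curve.** Let $V^{H}_X(p)$ be the volume of the smallest halfspace depth region having probability at least $p$. This curve may replace $V_S$ on the left side of our inequalities. It cannot also be used on the right, and it violates even (1.5) by an arbitrarily large factor.

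To see this, let $d=2$, $L>1$ and $0<\tau<1/3$. Let $X_i$ be uniform on the unit circle with probability $1-\tau$, and equal to each of $\pm Le_1$ with probability $\tau/2$. Every point of the support has depth at most $\tau/2$. So every depth region of positive probability contains both atoms, as well as the disc of radius $1/2$. By convexity, $V^H_{X_i}(u)\ge L$ for all $0<u<1$.

Now fix $n\ge2$ and $p$. For $\tau=0$, some disc of radius less than $n$ contains $S$ with probability greater than $p$, and its points have depth at least some $\alpha>0$. For small $\tau$, the region of depth at least $\alpha/2$ therefore has probability at least $p$. Points outside the disc of radius $n$ have depth at most $n\tau$. Hence $V^H_S(p)\le\pi n^2$ for small $\tau$, however large $L$ may be.

**Open issues.** The proof of Theorem 3.2 gives no explicit value of $M(\varepsilon)$, and it would be useful to know its order. Also, the constant in (1.3) is uniform on each interval $[a,b]\subset(0,1)$ but deteriorates as $p\to0$. The example above concerns the range of $p$ in (1.2) and does not show that the factor $p^2$ in (1.3) is needed. We do not know whether it can be removed.
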